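# Exact shape of the boson peak in a class of short-range random matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated Wishart ensemble predicts that a glass with a small excess $\kappa$ of bonds over degrees of freedom has a Young modulus $E\propto\kappa$ and a boson peak of explicit shape at a frequency $\omega_b\propto E$. We prove these laws as $\kappa\to0$ for a class of three-dimensional models with bonds of fixed finite range. The bond matrix is a product $DX$. Here $D$ is a local square root of the dynamical matrix of a crystal with four displacement components, and $X$ is a square band matrix with random row signs and randomly added columns. Our assumptions say that the soft modes of the square matrix are extended. We verify all of them for a nearest-neighbour example. For a square matrix with independent site disorder, we prove the shape of the spectrum at almost every energy of positive density of states in an interval of purely absolutely continuous spectrum. The Gaussian matrix of Conyuh, Beltukov and Parshin lies outside this class, and for it we prove a one-sided bound.

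## 1. Introduction

Glasses have more low-frequency vibrations than the Debye theory allows. The excess appears as a maximum of the reduced vibrational density of states (VDOS) $g(\omega)/\omega^2$, called the boson peak. One explanation relates it to the isostatic point, where the number of bonds equals the number of degrees of freedom. This picture rests on a variational argument [5] and on effective medium theories [6, 7].

A random matrix description was developed in [1–3]. The dynamical matrix is $M=BB^T$, where $B$ has $1+\kappa$ columns per row. Conyuh, Beltukov and Parshin [1] kept only the pair correlations of $B$ and applied the theory of the correlated Wishart ensemble [4]. For small $\kappa$ and $\omega_c<\omega\ll1$ they found

$$
E=2\kappa,\qquad g(\omega)=\frac{2\sqrt{I_1}}{\pi}\sqrt{1-\frac{\omega_c^2}{\omega^2}},\qquad \omega_c=\frac{\kappa}{2\sqrt{I_1}},\qquad \omega_b=\sqrt{\frac{3}{32I_1}}\,E, \tag{1}
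$$

where $I_1\approx0.126$ is a lattice constant. Their numerical results for nearest-neighbour bonds agreed with the theory only qualitatively.

Wishart laws are theorems for dense matrices [8, 9], and (1) was checked numerically for bonds that involve many atoms [3]. For bonds of fixed range the approximation has no evident small parameter. We know of no finite-range model for which (1) has been proved.

This paper gives such a proof for the product models defined in Section 2. Under a moment condition (A) on the soft modes of the isostatic matrix, $\omega_b$, $E$ and $\kappa$ are of the same order, and the peak height is of order $\kappa^{-1/2}$ (Theorem 2). Under an ergodicity condition (B), the rescaled VDOS converges weakly to the curve in (1) (Theorem 1). Under both, all the relations (1) are asymptotically exact, and the higher correlations change only the unit of frequency (Theorem 3). The conditions are verified in Section 6. Section 7 treats the original matrix of [1], for which we obtain only a lower bound on the soft modes.

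## 2. Random matrix model

Let $C$ be the crystal matrix of [1] on $\mathbb Z^3$, with $C_{xx}=12$ and $C_{xy}=-2$ for neighbours. Its symbol is $8\sum_\mu\sin^2(k_\mu/2)$, so $0\le C\le24$. The constant in (1) is $I_1=(C^{-1})_{00}$. In the correlated Wishart ensemble $B=C^{1/2}X$, with a dense Gaussian matrix $X$. We keep this form and make $X$ sparse.

Let $X_0$ be a real square matrix on $\mathbb Z^3$, stationary and ergodic under translations, with range and entries bounded by constants. Let $\sigma$ be a diagonal matrix of independent uniform signs. Let the set $S$ contain each site independently with probability $\kappa$. These three objects are independent. The matrix $X$ consists of the columns of $\sigma X_0$ and the unit vectors $e_y$, $y\in S$, which are the added bonds. Thus

$$
W_0=\sigma X_0X_0^T\sigma,\qquad W=XX^T=W_0+1_S,\qquad M=C^{1/2}WC^{1/2}. \tag{2}
$$

The matrix $C^{1/2}$ has a power-law tail, but the model has an equivalent form of strictly finite range. Give each atom four displacement components $(u_0,\mathbf u)$, and let $\partial$ be the forward difference gradient. Define the lattice Dirac–Kähler operator [12] by

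$$
D^T(u_0,\mathbf u)=\sqrt2\,\big(\partial\cdot\mathbf u,\ \partial u_0+\partial^T\times\mathbf u\big).
$$

If $p$ is the symbol of $\partial$, then
$$|p\cdot\mathbf u|^2+|pu_0+\bar p\times\mathbf u|^2=|p|^2(|u_0|^2+|\mathbf u|^2).$$
Hence $D=UC^{1/2}$, where $U$ is orthogonal and translation invariant.

Put $B=D\mathbf X$, where $\mathbf X$ is the direct sum of four independent copies of $X$. Every column of $B$ has bounded range and obeys the sum rule, because $D^T$ annihilates uniform displacements. The mean of $BB^T$ is a multiple of $C$. Moreover, $U^TBB^TU$ is the direct sum of four copies of $M$. The VDOS per degree of freedom and the modulus are therefore the same in both forms, and we work with (2).

The trace per site of a stationary operator is $\tau Y=\mathbb E\,Y_{00}$, and $\|Y\|_2^2=\tau(Y^*Y)$. Define

$$
N(\omega)=\tau\,1(M<\omega^2),\qquad N_W(s)=\tau\,1(W<s^2).
$$

The VDOS is the measure $dN$. The isostatic matrix enters through

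$$
\Gamma(\eta)=(W_0+\eta^2)^{-1},\qquad q_x(\eta)=\eta\,\Gamma_{xx}(\eta).
$$

The number $q_x(\eta)$ measures the local density of soft modes at resolution $\eta$. We use two conditions, and neither depends on $\sigma$ or $\kappa$.

**Condition (A).** For $0<\eta\le1$, the moment $\mathbb E\,q_0(\eta)^4$ is bounded and $\mathbb E\,q_0(\eta)$ is bounded away from zero.

**Condition (B).** The following hold as $\eta\to0$.

- (B1) $q_x(\eta)$ converges in $L^1$ to an almost surely positive limit $q_x$. We put $\rho=\mathbb E\,q_0$.
- (B2) $\eta^3\tau(\Gamma f\Gamma f)\to0$ for every diagonal matrix $f_x=h(q_x)$ with $h$ bounded and $\mathbb E\,q_0f_0=0$.
- (B3) $\eta\,\mathbb E\,\#\{y:\eta|\Gamma_{0y}|>\epsilon\}\to0$ for every $\epsilon>0$.

Condition (A) is a fixed-energy version of the usual moment criterion for extended states [13]. Some assumption of this kind is needed. If $X_0$ is diagonal with entries uniform on $[-1,1]$, then $\tau W^{-1}=\infty$ for every $\kappa<1$, and the modulus (13) below vanishes.

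We record the tools used throughout. Bounded stationary operators form a finite von Neumann algebra with trace $\tau$. Unbounded operators such as $C^{-1}$ are taken in the algebra of affiliated operators [14]. The counting function $n(Y;a)=\tau\,1(Y>a)$ obeys the usual matrix rules. It is monotone in $Y$, it obeys Sylvester's law of inertia, and

$$
n(Y+Y';a+a')\le n(Y;a)+n(Y';a'),\qquad n(T^*T;a)=n(TT^*;a). \tag{3}
$$

The rank of an operator means the trace of its range projection. Stationarity gives $\mathbb E\sum_yh(0,y)=\mathbb E\sum_yh(y,0)$ for stationary $h\ge0$.

The law of $W$ is invariant under conjugation by any diagonal sign matrix. Let $Y$ and $K$ be bounded real functions of $W$ and of $C$, respectively. A product of entries of $Y$ has mean zero unless every index occurs an even number of times. Therefore

$$
\tau(YK)=\tau Y\,\tau K, \tag{4}
$$

$$
\tau(KYKY)=\sum_xK_{0x}^2\,\mathbb E\,Y_{00}Y_{xx}+\sum_{x\ne0}(K_{00}^2+K_{0x}^2)\,\mathbb E\,Y_{0x}^2. \tag{5}
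$$

These follow first for $K$ of finite range, and then by continuity in $\|K\|_2$. Equation (4) extends to nonnegative unbounded functions by monotone convergence. If $Y\ge0$, then $Y_{0x}^2\le Y_{00}Y_{xx}$, and (5) gives

$$
\tau(KYKY)\le2\,\tau(K^2)\,\mathbb E\,Y_{00}^2+(\tau K)^2\,\tau(Y^2). \tag{6}
$$

Constants implied by $\lesssim$ and $\asymp$ do not depend on $\kappa$ or on the frequency. The symbol of $C$ gives, for all $r>0$,

$$
\tau\,1(C\le r^2)\lesssim r^3,\qquad \tau[C^{-1}1(C\le r^2)]\lesssim r,\qquad \tau[C^{-2}1(C\ge r^2)]\lesssim 1/r. \tag{7}
$$

## 3. Density of vibrational states

We first study the spectrum of $W$. The crystal factors are restored in Section 4.

### 3.1. Depletion of the soft modes

**Lemma 1.** *Assume (A). There is $c>0$ such that*

$$
cs-\kappa\le N_W(s)\lesssim s\quad(0<s\le1),\qquad N_W(s)\lesssim\kappa\,(s/\kappa)^{7/2}\quad(0<s\le\kappa).
$$

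*Proof.* Let $N_0(s)=\tau\,1(W_0<s^2)$. Then $N_0(s)\le2s^2\tau\Gamma(s)\lesssim s$. Splitting the spectrum at $L\eta$ gives
$$\eta\,\tau\Gamma(\eta)\le N_0(L\eta)/\eta+O(1/L).$$
With a large fixed $L$, this yields $N_0(s)\ge cs$ for $s\le1$. The operator $1_S$ is nonnegative and has rank $\kappa$, so $N_0-\kappa\le N_W\le N_0$. This proves the first claim, and also the second when $\kappa/s$ is bounded.

Now let $\kappa/s$ be large. Restrict $W_0$ and $W$ to a finite box $\Lambda$, and condition on $W_0$. Put $G=(W_0^\Lambda+s^2)^{-1}$. The variational formula for an inverse gives $G_{xx}\le q_x(s)/s$. Put $L=(\kappa/s)^{5/6}$, and call $x$ good if $q_x(s)\le L$. For good $x$ define

$$
Y_x=\frac sL\,G^{1/2}e_xe_x^TG^{1/2},\qquad\text{and let}\quad Q=\sum_{x\text{ good}}\Big(\frac\kappa2-1_S(x)\Big)Y_x .
$$

Since $0\le Y_x\le1$, we have $\log\mathbb E\,e^{-1_S(x)Y_x}\le-\kappa Y_x/2$. We use the Lieb–Tropp inequality [15, Corollary 3.3]: for a fixed symmetric $H$ and a random symmetric $Z$,
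$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb E\,e^Z).$$
Applied to one site at a time, it gives $\mathbb E\operatorname{tr}e^Q\le|\Lambda|$. Hence
$$\mathbb E\operatorname{tr}(e^Q-1-Q)\le-\mathbb E\operatorname{tr}Q\le\kappa|\Lambda|/2.$$
For $\ell\ge2$, the mean number of eigenvalues of $Q$ in $[\ell,\infty)$ is therefore at most $\kappa|\Lambda|e^{-\ell}$.

Let $w$ lie in the spectral subspace $W^\Lambda\le s^2$, and put $h=G^{-1/2}w$. Then
$$s^2\|w\|^2\le\|h\|^2\le2s^2\|w\|^2,\qquad \|1_Sw\|^2\le\|h\|^2.$$
The matrix $G^{1/2}1_{\rm bad}G^{1/2}$ has at most $4s\sum_{x\text{ bad}}q_x(s)$ eigenvalues above $1/(4s^2)$. If $h$ is orthogonal to the corresponding eigenvectors, then $\|1_{\rm good}w\|^2\ge\|h\|^2/(4s^2)$. For such $h$,

$$
\langle h,Qh\rangle\ge\Big(\frac{\kappa}{8Ls}-1\Big)\|h\|^2 .
$$

Count dimensions, average over $W_0$, and let $\Lambda$ increase to $\mathbb Z^3$. This gives

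$$
N_W(s)\le\kappa\,e^{1-\kappa/(8Ls)}+4s\,\mathbb E[q_0(s);\,q_0(s)>L].
$$

By (A), the last term is $O(sL^{-3})$. Both terms are $O(\kappa(s/\kappa)^{7/2})$. ∎

In particular, $W$ has no kernel under (A). Integrating the bounds of Lemma 1 gives, for small $\kappa$ and $0<\epsilon\le1$,

$$
\tau W^{-1}\asymp\kappa^{-1},\qquad\tau W^{-3/2}\lesssim\kappa^{-2},\qquad\tau[W^{-3/2}1(W<\epsilon^2\kappa^2)]\lesssim\epsilon^{1/2}\kappa^{-2}. \tag{8}
$$

For the lower bound we used $\tau W^{-1}\ge N_W(s)/s^2$ with $s=2\kappa/c$.

### 3.2. The self-consistent equation

The next lemma shows that one added bond has a small effect at most other sites. Its proof follows the Halász–Montgomery argument for large values [16].

**Lemma 2.** *Assume (B), and fix $\epsilon>0$. Uniformly over stationary operators $G$ with $0\le G\le\Gamma(\eta)$,*

$$
\eta^3\,\mathbb E\sum_yG_{0y}^2\,1(\eta|G_{0y}|>\epsilon)\to0\qquad(\eta\to0).
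$$

*Proof.* Fix $L$ and $\delta$ with $L\delta\le\epsilon^2/2$. Call $x$ good if $q_x(\eta)\le L$ and at most $\delta/\eta$ sites $y$ have $\eta|\Gamma_{xy}|>\delta$.

We have $(G^2)_{00}\le\eta^{-3}q_0(\eta)$. By stationarity, the terms in which $0$ or $y$ is bad contribute at most $2\,\mathbb E[q_0(\eta);\,0\text{ bad}]$. By (B1) and (B3), the upper limit of this is at most $2\,\mathbb E[q_0;\,q_0\ge L]$.

Suppose that $0$ is good, and put $w_y=G_{0y}1(y\text{ good},\ \eta|G_{0y}|>\epsilon)$. Then $\sum_y|w_y|\le\eta\|w\|^2/\epsilon$. Between good sites $|\Gamma_{xy}|\le L/\eta$. Separate the entries of $\Gamma$ of size at most $\delta/\eta$, and apply the Schur test to the others. This gives

$$
\|w\|^4=\langle w,Ge_0\rangle^2\le G_{00}\langle w,\Gamma w\rangle\le\frac L\eta\Big(\frac{\delta\eta}{\epsilon^2}\|w\|^4+\frac{L\delta}{\eta^2}\|w\|^2\Big).
$$

Thus $\eta^3\|w\|^2\le2L^2\delta$. Let $\eta\to0$, then $\delta\to0$, and then $L\to\infty$. ∎

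Define

$$
F(x)=\frac1\pi\int_0^x\sqrt{(1-y^{-2})_+}\,dy. \tag{9}
$$

**Proposition 3.** *Assume (B). For every $a>0$, as $\kappa\to0$, the quantity $\kappa\,\tau(W+a^2\kappa^2)^{-1}$ converges to the positive root $\gamma(a)$ of*

$$
a^2\gamma^2+\gamma=\rho^2. \tag{10}
$$

*Consequently $N_W(\kappa s)/\kappa\to F(2\rho s)$ for every $s>0$.*

*Proof.* We first give the added bonds a small stiffness $t\kappa$, with $t$ fixed. We insert them gradually while removing a compensating constant, as in the method of characteristics for random matrices [17].

Put $\eta=a\kappa$. For $z>0$ let

$$
f_x=\frac{t}{1+tq_x/z},\qquad b=\rho^{-1}\,\mathbb E\,q_0f_0 .
$$

The number $b$ is continuous in $z$, and $0<b\le\min(t,z/\rho)$. We can therefore choose $z\ge a$, independent of $\kappa$, with $z^2=a^2+b$.

For $0\le u\le\kappa$, let $S_u$ be a Bernoulli set of density $u$. Put

$$
G=\big(W_0+t\kappa1_{S_u}+\eta^2+(\kappa-u)\kappa b\big)^{-1},\qquad d_x=\kappa G_{xx}-\frac{q_x}{z},\qquad\varphi_x=\frac t{1+t\kappa G_{xx}} .
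$$

Then $G\le\Gamma(\eta)$ and $G^2\le G/\eta^2$. Hence

$$
\tau(G^2)=O(\kappa^{-3}),\qquad\kappa^2(G^2)_{xx}\,\varphi_x\le\frac1{a^2\kappa}. \tag{11}
$$

By the rank-one formula, adding a site $y$ to $S_u$ decreases $d_0$ by $\Delta_y=\kappa^2G_{0y}^2\varphi_y$.

Let $\psi(d)=\sqrt{d^2+\epsilon^2}$ and $m(u)=\mathbb E\,\psi(d_0)$. At $u=0$ we have $G=\Gamma(z\kappa)$, so (B1) gives $m(0)\le\epsilon+o(1)$. For fixed $\kappa$, the entries of $G$ decay exponentially, uniformly in the configuration. We may therefore differentiate the product measure term by term:

$$
m'(u)=\kappa^2b\,\mathbb E\,\psi'(d_0)(G^2)_{00}+\sum_y\mathbb E\,\frac{1(y\notin S_u)}{1-u}\big[\psi(d_0-\Delta_y)-\psi(d_0)\big].
$$

By stationarity and (11), replacing the fraction by $1$ costs at most $2u/(a^2\kappa)=O(1)$.

Replacing the bracket by $-\psi'(d_0)\Delta_y$ costs at most $\mathbb E\sum_y\min(2\Delta_y,\Delta_y^2/\epsilon)$. In this sum, the terms with $\eta|G_{0y}|\le\delta$ give $O(\delta^2/\kappa)$ by (11). The other terms give $o(1/\kappa)$ by Lemma 2. Since $\delta$ is arbitrary, we obtain, uniformly in $u$,

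$$
m'(u)=\kappa^2\,\mathbb E\,\psi'(d_0)\sum_yG_{0y}^2\big[(b-f_y)+(f_y-\varphi_y)\big]+o(1/\kappa).
$$

The first part equals $\kappa^2\tau(\Psi G(b-f)G)$, where $\Psi=\operatorname{diag}\psi'(d_x)$ has norm at most one. Since $G\le\Gamma$, the Cauchy–Schwarz inequality bounds it by
$$\kappa^2\|G\|_2\,\|\Gamma^{1/2}(b-f)\Gamma^{1/2}\|_2.$$
This is $o(1/\kappa)$ by (B2).

For the second part, use $f_y-\varphi_y=f_y\varphi_yd_y$ and $f_y\le t$. Stationarity and (11) bound it by $t\,m(u)/(a^2\kappa)$.

Gronwall's inequality now gives $\limsup m(\kappa)\le\epsilon\,e^{t/a^2}$. Since $\epsilon$ is arbitrary, at $u=\kappa$ we have

$$
\kappa G_{00}\to q_0/z\quad\text{in }L^1. \tag{12}
$$

It remains to restore the unit stiffness. Let $\kappa<1/t$, and put
$$\tilde G=(W+\eta^2)^{-1},\qquad Z=\Gamma^{1/2}1_S\Gamma^{1/2},\qquad \phi(s)=\frac{s}{1+s}.$$
Then
$$
0\le G-\tilde G=\Gamma^{1/2}[\phi(Z)-\phi(t\kappa Z)]\Gamma^{1/2}.
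$$
The rank of $Z$ is at most $\kappa$, so $\tau\phi(Z)\le\kappa$. Also,

$$
\tau\phi(t\kappa Z)=t\kappa\,\tau(1_SG)=\kappa\,\mathbb E\,\phi(t\kappa G^\circ_{00}),
$$

where $G^\circ$ is $G$ with the origin removed from $S$. We have $G^\circ=G$ with probability $1-\kappa$, so (12) gives

$$
\limsup_{\kappa\to0}\kappa\,\tau(G-\tilde G)\le a^{-2}\,\mathbb E\,(1+tq_0/z)^{-1}.
$$

Now let $t\to\infty$. The number $z$ stays in a compact set, because $a^2\le z^2\le a^2+z/\rho$. Since $q_0>0$, the last expectation tends to zero, and so does $b-z/\rho$. Hence $\kappa\,\tau\tilde G\to\rho/z_*$, where $z_*^2=a^2+z_*/\rho$. This is (10).

The root of (10) is $\gamma(a)=\int(s^2+a^2)^{-1}dF(2\rho s)$. Convergence of Stieltjes transforms implies vague convergence of the measures. The last claim follows because $F$ is continuous. ∎

## 4. Low-frequency asymptotics

### 4.1. Debye law and the left part of the boson peak

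For a nonnegative function $Y$ of $W$, put $\mathcal N(Y;\omega)=n(C^{-1/2}YC^{-1/2};\omega^{-2})$. Under (A) we have $N(\omega)=\mathcal N(W^{-1};\omega)$.

**Lemma 4.** *Suppose that $\tau Y^{3/2}<\infty$.*

1. *$\mathcal N(Y;\omega)\lesssim\omega^3\,\tau Y^{3/2}$.*
2. *$\omega^{-3}\mathcal N(Y;\omega)\to(\tau Y/2)^{3/2}/(6\pi^2)$ as $\omega\to0$.*
3. *If $Y$ is bounded, then $\mathcal N(Y;\omega)\lesssim\omega^3(\mathbb E\,Y_{00}^2)^{3/4}+\omega^6\|Y\|\,\tau(Y^2)$.*

*Proof.* Part 1 is Cwikel's argument [18] in the abstract form of [19], with (4) as input. Let $a_j$ and $b_j$ be the spectral parts of $Y^{1/2}$ and $C^{-1/2}$ in $[2^j,2^{j+1})$. Choose an integer $p$ with $2^{p+4}\le1/\omega<2^{p+5}$. Write $Y^{1/2}C^{-1/2}=T_1+T_2$, where $T_1=\sum_{j+l\le p}a_jb_l$.

For fixed $j+l$, the terms have orthogonal ranges and orthogonal supports. Hence $\|T_1\|\le2^{p+3}\le1/(2\omega)$. By (4) and (7),

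$$
\|T_2\|_2^2=\sum_{j+l>p}\tau(a_j^2)\,\tau(b_l^2)\lesssim\sum_j2^{j-p}\,\tau(a_j^2)\lesssim\omega\,\tau Y^{3/2}.
$$

Chebyshev's inequality gives $\mathcal N\le4\omega^2\|T_2\|_2^2$, which proves part 1.

For part 2, let $Y$ first be bounded, and put $Y'=Y-\tau Y$. The constant part gives
$$\tau\,1(C<\omega^2\tau Y)\sim\frac{\omega^3(\tau Y/2)^{3/2}}{6\pi^2}.$$
By (3), it suffices to show that $n(|C^{-1/2}Y'C^{-1/2}|;\delta\omega^{-2})=o(\omega^3)$ for every $\delta>0$.

Split each factor $C^{-1/2}$ into a low, a middle and a high part, at $C=\epsilon^2\omega^2$ and $C=\epsilon^{-4}\omega^2$. The terms containing the low part have rank $O(\epsilon^3\omega^3)$. The other terms containing the high part have total norm at most $3\epsilon\|Y'\|\omega^{-2}$.

The remaining term has squared $\|\cdot\|_2$ norm at most $(\epsilon\omega)^{-4}\tau(PY'PY')$, where $P=1(C\le\epsilon^{-4}\omega^2)$. By (5), for fixed $\epsilon$,

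$$
\tau(PY'PY')=\sum_xP_{0x}^2\,\mathbb E\,Y'_{00}Y'_{xx}+O(\omega^6).
$$

The Fourier transform of the probability distribution $P_{0x}^2/\tau P$ is bounded by one, and its support shrinks to $k=0$. By ergodicity, the spectral measure of the centred field $Y'_{xx}$ has no atom there. The sum is therefore $o(\omega^3)$.

Apply Chebyshev's inequality, let $\omega\to0$, and then let $\epsilon\to0$. This proves part 2 for bounded $Y$. The general case follows by truncating $Y$ and using (3) and part 1 for the remainder.

For part 3, write $\mathcal N=n(Y^{1/2}C^{-1}Y^{1/2};\omega^{-2})$. Split $C^{-1}$ at $C=r_0^2$ and $C=r^2$, where
$$r_0^2=\omega^2(\mathbb E\,Y_{00}^2)^{1/2},\qquad r^2=2\omega^2\|Y\|.$$
The low part has rank $O(r_0^3)$. The high part contributes an operator of norm at most $\omega^{-2}/2$. By (6) and (7), the middle part $K$ contributes at most
$$4\omega^4\tau(KYKY)\lesssim\omega^4\big(r_0^{-1}\,\mathbb E\,Y_{00}^2+r^2\,\tau(Y^2)\big).$$
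Adding the contributions proves part 3. ∎

Define

$$
E=\frac2{\tau W^{-1}},\qquad N_D(\omega)=\frac{\omega^3}{6\pi^2E^{3/2}}. \tag{13}
$$

Sign symmetry gives $\mathbb E\,M^{-1}=(EC/2)^{-1}$ as quadratic forms. The mean static response is thus that of a crystal with spring constant $E$. The next result shows that $E$ is also the modulus in the Debye law, which is how it is identified in [1].

**Proposition 5.** *Assume (A), and let $\kappa>0$ be small. Then $N(\omega)/N_D(\omega)\to1$ as $\omega\to0$. Moreover,*

$$
N(\omega)\lesssim\frac{\omega^3}{\kappa^2}\Big[\kappa^{1/8}+\Big(\frac\omega\kappa\Big)^{1/4}\Big]\qquad(0<\omega\le\kappa). \tag{14}
$$

*Proof.* The Debye law follows from (8) and part 2 of Lemma 4.

For (14), put $Y=W^{-1}1(W\ge\epsilon^2\kappa^2)$. Then $Y\le2\Gamma(\epsilon\kappa)$, so

$$
\mathbb E\,Y_{00}^2\lesssim(\epsilon\kappa)^{-2},\qquad\|Y\|\le(\epsilon\kappa)^{-2},\qquad\tau(Y^2)\lesssim(\epsilon\kappa)^{-3}.
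$$

Apply part 3 of Lemma 4 to $Y$ and part 1 to $W^{-1}-Y$, both at frequency $\sqrt2\,\omega$. By (3) and (8),

$$
N(\omega)\lesssim\omega^3\kappa^{-2}\big[\epsilon^{1/2}+\epsilon^{-3/2}\kappa^{1/2}+\epsilon^{-5}(\omega/\kappa)^3\big].
$$

Take $\epsilon=\max(\kappa^{1/4},(\omega/\kappa)^{1/2})$. ∎

### 4.2. Right part of the boson peak

On the soft modes of $W$, the matrix $C^{-1}$ acts as the number $I_1$. This is the origin of the lattice constant in (1).

**Theorem 1.** *Assume (B), and put $\omega_c=\kappa/(2\rho\sqrt{I_1})$. Then $N(x\omega_c)/\kappa\to F(x)$ as $\kappa\to0$, locally uniformly in $x\ge0$. In other words, on the frequency scale $\kappa$ the VDOS converges weakly to*

$$
g(\omega)=\frac{2\rho\sqrt{I_1}}\pi\sqrt{\Big(1-\frac{\omega_c^2}{\omega^2}\Big)_+}. \tag{15}
$$

*Proof.* Fix $x>0$, and put $\omega=x\omega_c$ and $G=(W+\kappa^2)^{-1}$. The operator $M-\omega^2$ is congruent to $G^{1/2}(W-\omega^2C^{-1})G^{1/2}$. Hence

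$$
N(\omega)=n\big((\kappa^2+I_1\omega^2)G+T;\,1\big),\qquad T=\omega^2G^{1/2}(C^{-1}-I_1)G^{1/2}.
$$

We claim that $n(|T|;\delta)=o(\kappa)$ for every $\delta>0$. Put $K_1=C^{-1}1(C<r^2)$ and $K_2=C^{-1}-K_1$, so that
$$C^{-1}-I_1=(K_1-\tau K_1)+(K_2-\tau K_2).$$
By (4) and (7), the first part of $T$ has trace norm at most $2\omega^2\,\tau G\,\tau K_1=O(r\kappa)$.

The matrix $K_2-\tau K_2$ has zero diagonal. By (6), the second part of $T$ has squared $\|\cdot\|_2$ norm $O_r(\kappa^2\,\mathbb E\,q_0(\kappa)^2)$. This is $o(\kappa)$, because $q_0(\kappa)\le1/\kappa$ and the variables $q_0(\kappa)$ are uniformly integrable. Chebyshev's inequality and the limit $r\to0$ prove the claim.

By (3), up to an error $o(\kappa)$, the number $N(\omega)$ lies between the two values $N_W(s_\pm)$, where

$$
s_\pm^2=\frac{\kappa^2+I_1\omega^2}{1\pm\delta}-\kappa^2.
$$

Apply Proposition 3 and let $\delta\to0$. The limit is $F(2\rho\sqrt{I_1}\,\omega/\kappa)=F(x)$. The convergence is locally uniform because $N$ is monotone and $F$ is continuous. ∎

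## 5. Young modulus and boson peak frequency

Let $\mathcal R(\omega)=N(\omega)/N_D(\omega)$ be the number of modes relative to the Debye prediction.

**Theorem 2.** *Assume (A). For all sufficiently small $\kappa>0$:*

1. *the Debye law holds as $\omega\to0$, with $E\asymp\kappa$;*
2. *$N(\omega)\asymp\omega$ for $c_1\kappa\le\omega\le1$, where $c_1$ is a constant;*
3. *$\sup_\omega\mathcal R(\omega)\asymp\kappa^{-1/2}$, and every $\omega$ with $\mathcal R(\omega)\ge\frac12\sup\mathcal R$ satisfies $\omega\asymp E$.*

*Proof.* Part 1 follows from (8) and Proposition 5.

Since $C\le24$, we have $N(\omega)\ge N_W(\omega/5)\ge c\omega/5-\kappa$ for $\omega\le1$. For the upper bound, split $W^{-1}$ at $W=\omega^2$. One part has rank $N_W(\omega)$, and the other is at most $2\Gamma(\omega)$. By (3) and (4), for all $\omega>0$,

$$
N(\omega)\le N_W(\omega)+2\omega^2I_1\,\tau\Gamma(\omega)\lesssim\omega. \tag{16}
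$$

This proves part 2.

Put $y=\omega/\kappa$. By (14) and (16),

$$
\sqrt\kappa\,\mathcal R\lesssim\kappa^{1/8}+y^{1/4}\quad(y\le1),\qquad\sqrt\kappa\,\mathcal R\lesssim y^{-2}\quad(y\ge1). \tag{17}
$$

Part 2 gives $\sqrt\kappa\,\mathcal R\asymp1$ at $y=c_1$. Part 3 follows. ∎

To locate the peak exactly, we measure the reduced VDOS with relative resolution $\delta$:

$$
r_\delta(\omega)=\frac{N((1+\delta)\omega)-N(\omega)}{N_D((1+\delta)\omega)-N_D(\omega)} .
$$

Let $\omega_b$ be any frequency at which $r_\delta$ is within $1$ of its supremum.

**Theorem 3.** *Assume (A) and (B). Then $E/\kappa\to2/\rho^2$ as $\kappa\to0$, and*

$$
\lim_{\delta\to0}\ \limsup_{\kappa\to0}\ \sup_{x>0}\left|\sqrt\kappa\,r_\delta(x\omega_c)-2\pi(8I_1)^{3/2}\,\frac{\sqrt{(1-x^{-2})_+}}{x^2}\right|=0. \tag{18}
$$

*In the same order of limits,*

$$
\frac{\omega_b}{\omega_c}\to\sqrt{\frac32},\qquad\frac{\omega_b}E\to\rho\sqrt{\frac3{32I_1}},\qquad\sqrt\kappa\,r_\delta(\omega_b)\to4\pi\Big(\frac{8I_1}3\Big)^{3/2}\approx2.46. \tag{19}
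$$

*Proof.* We have $0\le s^{-2}-(s^2+\eta^2)^{-1}\le\eta s^{-3}$. Together with (8), this gives

$$
0\le\kappa\,\tau W^{-1}-\kappa\,\tau(W+a^2\kappa^2)^{-1}\lesssim a.
$$

Apply Proposition 3 and let $a\to0$. Then $\kappa\,\tau W^{-1}\to\rho^2$, which is the claim about $E$.

It follows that $\kappa^{3/2}E^{3/2}/\omega_c^3\to(8I_1)^{3/2}$. By Theorem 1,

$$
\sqrt\kappa\,\mathcal R(x\omega_c)\to6\pi^2(8I_1)^{3/2}F(x)/x^3
$$

uniformly on compact subsets of $(0,\infty)$. The bounds (17) make the convergence uniform on the whole half-line.

Now

$$
r_\delta(\omega)=\frac{(1+\delta)^3\mathcal R((1+\delta)\omega)-\mathcal R(\omega)}{(1+\delta)^3-1}.
$$

So for fixed $\delta$, the function $\sqrt\kappa\,r_\delta(x\omega_c)$ converges uniformly. Its limit is the average of the profile in (18) over $[x,(1+\delta)x]$ with weight $y^2dy$. That profile is uniformly continuous in $\log x$, which gives (18). It has a unique maximum, at $x^2=3/2$, which gives (19). ∎

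For $\rho=1$ these are the relations (1). A different value of $\rho$ amounts to dividing the dynamical matrix by $\rho^2$. The limiting shape and height of the peak are the same for all matrices $X_0$ that satisfy (A) and (B).

## 6. Isostatic matrices with extended soft modes

The signs $\sigma$ do not affect (A) or (B), so we omit them here.

**Theorem 4.**

*(a) The adjacency matrix of $\mathbb Z^3$ satisfies (A) and (B).*

*(b) Let $O$ be a stationary ergodic orthogonal matrix of finite range that maps each plane $x_3=j$ to the next. Then $X_0=(1-O)/\sqrt2$ satisfies (A). It also satisfies (B) if $\|O^je_0\|_\infty\to0$ in probability as $|j|\to\infty$.*

*(c) Let $H=H_0+V$. Here $H_0$ is a bounded, real symmetric, stationary ergodic nearest-neighbour matrix with nonzero entries on all edges. The $V_x$ are bounded, independent and identically distributed with a density, and independent of $H_0$. Suppose that the spectrum of $H$ is almost surely purely absolutely continuous in an open interval $I$. Then $X_0=H-\lambda$ satisfies (B) for almost every $\lambda\in I$ at which the density of states is positive.*

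In case (a), Theorems 1–3 hold with no further assumption. In case (b), Theorem 2 holds for every such $O$, however strong its disorder.

The spectral assumption in (c) is the main theorem of the preprint [10]. It states that the Anderson model on $\mathbb Z^3$, with uniform site potentials of fixed small strength, almost surely has purely absolutely continuous spectrum with nonzero weight in an open interval. With that result, Theorem 1 applies to this model for a set of $\lambda$ of positive measure. Condition (A) for the same model is claimed in [11, Proposition 2, estimate H1], whose author describes the proof as awaiting verification. Theorems 2 and 3 for the Anderson model are conditional on that estimate.

*Proof of (a).* We have $\eta\Gamma=\int_0^\infty e^{-\eta t}\cos(tX_0)\,dt$. In terms of Bessel functions, $|(e^{itX_0})_{0y}|=\prod_\mu|J_{y_\mu}(2t)|$.

The number $q_x(\eta)$ is deterministic and tends to $\int_0^\infty J_0(2t)^3dt$. This is $\pi$ times the density of states at the band centre. It is positive because $\sum_\mu\cos k_\mu=0$ is a nonempty regular surface. Thus (A) and (B1) hold, and (B2) concerns only $f=0$.

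For $n\ge1$ we have $|J_n(t)|\le|t^2-n^2+\frac14|^{-1/4}$ [22], so $\|J_n\|_{L^3(0,\infty)}\to0$. By Hölder's inequality, $\eta\Gamma_{0y}\to0$ as $|y|\to\infty$, uniformly in $\eta$. This gives (B3).

*Proof of (b).* The Poisson kernel gives

$$
\eta\Gamma=(2+\eta^2)^{-1/2}\sum_{j\in\mathbb Z}r^{|j|}O^j,\qquad r=1+\eta^2-\eta\sqrt{2+\eta^2}.
$$

The unit vectors $O^je_0$ lie in different planes. Hence $q_x(\eta)=(2+\eta^2)^{-1/2}$, which gives (A), (B1) and (B2). The number of sites in (B3) is at most
$$\epsilon^{-2}\sum_jr^{2|j|}\,1(\|O^je_0\|_\infty>\epsilon).$$
Under the stated assumption, its mean is $o(1/\eta)$.

*Proof of (c).* Put $R=(H-\lambda-i\eta)^{-1}$, so that $\eta\Gamma=\operatorname{Im}R$.

*Condition (B1).* For almost every $\lambda$, all entries of $R$ almost surely have finite limits as $\eta\to0$. The mean spectral measure has density $\rho(\lambda)/\pi$ in $I$, where $\rho(\lambda)=\mathbb E\,q_0$. By Fatou's theorem, $\mathbb E\,q_0(\eta)\to\rho(\lambda)$ for almost every $\lambda\in I$. Scheffé's lemma then gives convergence in $L^1$.

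For positivity we use a rank-one argument in the spirit of [20] and [11, Section 6.2]. Let $x,y$ be neighbours. The analytic function $R_{xy}$ is of bounded type and is not identically zero, so its boundary value is nonzero for almost every $\lambda$.

Changing $V_x$ by $v$ replaces $R_{xy}$ by $R_{xy}/(1+vR_{xx})$. If $q_x>0$, this is real for at most one $v$. Hence, almost surely, $q_x>0$ implies $\operatorname{Im}R_{xy}\ne0$, and therefore $q_y>0$. By ergodicity, for almost every $\lambda\in I$ with $\rho(\lambda)>0$,

$$
q_x>0\quad\text{and}\quad\operatorname{Im}R_{xy}\ne0\quad\text{for all neighbours }x,y,\text{ almost surely}. \tag{20}
$$

*Condition (B2).* Let $f$ be a bounded real stationary diagonal matrix such that $f_0$ depends on $H_0$ and on finitely many $V_x$. Put
$$f^T=\frac1T\int_0^Te^{itH}fe^{-itH}dt.$$
By the mean ergodic theorem, $f^T$ converges in $\|\cdot\|_2$ to the same limit $f^\infty$ as $T\to+\infty$ and as $T\to-\infty$. The limit commutes with $H$. Along subsequences, the convergence is almost surely strong.

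Resample $V_x$, changing it by $v\ne0$, and mark the new objects by primes. For a rank-one perturbation, the wave operators $\Omega_\pm$ of the pair $(H',H)$ exist and are complete [21]. On the absolutely continuous subspace, the scattering operator $\Omega_+^*\Omega_-$ is the identity on the orthogonal complement of the cyclic subspace of $e_x$. On the absolutely continuous part $\mathcal H_x$ of that cyclic subspace, it is multiplication by
$$\frac{1+v\bar R_{xx}}{1+vR_{xx}}\ne1.$$

The operator $f'-f$ has finite rank, so it does not contribute to time averages on absolutely continuous vectors. Therefore $\Omega_\pm^*f'^\infty\Omega_\pm=f^\infty$ on such vectors, for both signs. It follows that $f^\infty$ commutes with the scattering operator, and hence preserves $\mathcal H_x$. Since $H$ has simple spectrum there, $f^\infty=h_x(H)$ on $\mathcal H_x$ for a bounded real function $h_x$.

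Computing $\langle e_y,\phi(H)f^\infty e_x\rangle$ in two ways gives $(h_x-h_y)\operatorname{Im}R_{xy}=0$ almost everywhere in $I$. By (20), $h_x$ does not depend on $x$, and by ergodicity it is deterministic. Since $\tau(f^\infty\phi(H))=\tau(f\phi(H))$, we obtain

$$
f^\infty1_I(H)=h(H)1_I(H),\qquad h(\lambda)=\mathbb E[f_0q_0]/\rho(\lambda).
$$

We now pass to a fixed energy. Put $p=\operatorname{Im}R$ and $|Y|_\eta=\eta^{1/2}\|p^{1/2}Yp^{1/2}\|_2$. Since $\eta p\le1$, we have $|Y|_\eta^2\le\tau(pY^2)$ for self-adjoint $Y$. Write

$$
f-h(\lambda)=(f-f^T)+(f^T-f^\infty)+(f^\infty-h(\lambda)).
$$

- The first term is the commutator of $H$ with a bounded operator. Since $\|p^{1/2}(H-\lambda)\|\le\eta^{1/2}$, its seminorm is $O(\eta)$ for fixed $T$.
- The squared seminorm of the second term is at most the Poisson integral of a measure of mass $\pi\|f^T-f^\infty\|_2^2$. For almost every $\lambda$, the infimum of its boundary value over $T\in\mathbb N$ is zero.
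- The squared seminorm of the third term tends to zero for almost every $\lambda\in I$ with $\rho(\lambda)>0$. This follows from Fatou's theorem applied to $\rho$, $h\rho$ and $h^2\rho$.

Thus $|f-h(\lambda)|_\eta\to0$ for almost every such $\lambda$. Choose a countable family of these $f$ that is dense, for convergence in probability, in every ball of $L^\infty$. The bound $|f|_\eta^2\le\mathbb E\,q_0(\eta)f_0^2$ and (B1) extend the conclusion to every bounded stationary diagonal $f$. This gives (B2).

*Condition (B3).* Put $\Phi=(R_{00}+i)^{-1}$. Then $|\Phi|\le1$, and $\Phi$ converges almost surely as $\eta\to0$. A superscript $y$ means that $V_y$ has been resampled, with change $v$. The resolvent identity gives

$$
|\Phi-\Phi^y|=|v|\,|\Phi R_{0y}|\,|\Phi^yR^y_{0y}|,\qquad\sum_y|\Phi R_{0y}|^2=\frac{|\Phi|^2q_0(\eta)}\eta\le\frac1\eta .
$$

Let $\Phi_*$ be a fixed bounded function of $H_0$ and finitely many $V_x$. Then $\mathbb E\,\bar\Phi_*(\Phi-\Phi^y)=0$ for all but finitely many $y$. By the Cauchy–Schwarz inequality,

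$$
\frac12\sum_y\mathbb E|\Phi-\Phi^y|^2=\sum_y\mathbb E\,\bar\Phi(\Phi-\Phi^y)\le O(1)+\frac{2\|V\|}{\eta}\big(\mathbb E|\Phi-\Phi_*|^2\big)^{1/2}.
$$

We can choose $\Phi_*$ arbitrarily close to the limit of $\Phi$. So the left side is $o(1/\eta)$.

Suppose that $|R_{0y}|>\epsilon$ and $|R_{00}|,|R_{yy}|\le L$. With conditional probability at least $1/2$, the change $|v|$ exceeds a fixed positive number. In that case
$$|R_{00}-R_{00}^y|=\frac{|v|\,|R_{0y}|^2}{|1+vR_{yy}|}$$
is bounded below in terms of $\epsilon$ and $L$, and so is $|\Phi-\Phi^y|$. The mean number of such sites $y$ is therefore $o(1/\eta)$.

By stationarity, the mean number of the remaining sites with $|R_{0y}|>\epsilon$ is at most
$$2\epsilon^{-2}\eta^{-1}\,\mathbb E[q_0(\eta);\,|R_{00}|>L].$$
The last expectation tends to zero when $\eta\to0$ and then $L\to\infty$. This proves (B3). ∎

## 7. The Gaussian nearest-neighbour matrix

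In [1] the column attached to a site $x$ is $\sum_{y\sim x}\xi_{yx}(e_y-e_x)$, with independent standard Gaussian $\xi_{yx}$. A fraction $\kappa$ of the sites carry a second, independent column. This matrix is not of the product form (2). The following bound holds for it without any assumption on its modes.

**Theorem 5.** *For this matrix on a periodic box $\Lambda$, with $0\le\kappa\le1$ and $0<\eta\le1$,*

$$
\chi:=\frac1{|\Lambda|}\,\mathbb E\operatorname{tr}(BB^T+\eta^2)^{-1}\ge\frac1{49(\kappa+\eta)}.
$$

*Proof.* Condition on the positions of the added columns, and put $G=(BB^T+\eta^2)^{-1}$. Let $b$ be a column, $\Sigma$ its covariance, and $b'$ an independent copy of $b$. Let $G^\circ$ be the resolvent without $b$. Define the $2\times2$ matrix
$$A=1+(b,b')^TG^\circ(b,b').$$
The rank-one formula gives

$$
1-b^TGb=\frac1{A_{11}},\qquad1+b'^TGb'=\frac{\det A}{A_{11}}.
$$

Rotations of the pair $(b,b')$ preserve its law and preserve $\det A$. The average of $1/A_{11}$ over these rotations is $(\det A)^{-1/2}$. Hence

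$$
\mathbb E(1-b^TGb)\cdot(1+\mathbb E\operatorname{tr}\Sigma G)=\mathbb E(\det A)^{-1/2}\cdot\mathbb E(\det A)^{1/2}\ge1 .
$$

The sum of $1-b^TGb$ over all columns is $\kappa|\Lambda|+\eta^2\operatorname{tr}G$. The sum of the covariances is at most $2C\le48$. Jensen's inequality gives $(\kappa+\eta^2\chi)(1+48\chi)\ge1+\kappa$, that is,
$$48\kappa\chi+\eta^2\chi+48\eta^2\chi^2\ge1.$$
This fails if $\chi<1/(49(\kappa+\eta))$. ∎

At $\kappa=0$ the theorem excludes an integrated VDOS of order $o(\omega)$. It is an averaged form of the soft-mode bound proposed in [5].

## 8. Conclusion

For the product models (2), which have a finite-range form with four displacement components, the Wishart description of the boson peak becomes exact at the isostatic point under conditions (A) and (B). The modulus is asymptotically linear in $\kappa$, and the peak frequency is asymptotically linear in the modulus. The peak has the profile (18), with height about $2.46/\sqrt\kappa$. The small parameter is $\kappa$ itself: an extended soft mode meets many added bonds, however short each bond is.

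Three questions are not settled here. For the Gaussian matrix of [1], we have only Theorem 5. Below $\omega_c$ we have proved the Debye law and shown that the reduced VDOS is negligible on the scale of the peak, but we have not proved the finer formula of [1] for this region. Finally, the VDOS is controlled at arbitrarily small fixed relative resolution, not pointwise.
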